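# WideMerge: Sharp Computational Limits of Fisher-Weighted Model Merging in One-Shot Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that merges $K$ networks in one round must decide which neurons correspond and how to combine them. Nguyen et al. (2026) express both decisions through one Fisher-weighted objective and decrease it by alternating minimization. Their analysis leaves open how close an efficient algorithm can come to the optimum.

We answer this question in terms of the ratio $\kappa$ between the largest and smallest damped Fisher values. Suppose the merged layer may be $\beta$ times as wide as a client layer. Unless $\mathrm{NP}=\mathrm{RP}$, the best polynomial-time approximation ratio is $1+\Theta(\kappa e^{-\beta})$ for all $\kappa\ge2$ and $\beta\ge1$, and the hidden constant tends to one as $\kappa$ and $\beta$ grow. At the original width, the ratio $1+\kappa$ obtained by returning one client's layer unchanged is therefore optimal up to a factor of $e$. To come within $1+\varepsilon$ of the best same-width merge, widening by a factor of $\ln(\kappa/\varepsilon)+o(1)$ is necessary and sufficient as $\kappa\to\infty$. Our algorithm, WideMerge, attains this width for any number of clients and any input dimension.

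## 1 Introduction

In one-shot federated learning (FL), each client trains a network and uploads it once. No later round can repair a poor aggregate, so the outcome depends on how well the server solves a single merging problem. This problem has a discrete part, because hidden neurons have no common order. It also has a continuous part, because matched neurons must be combined according to their importance to each client.

FedFiOT (Nguyen et al., 2026) treats the two parts together. It minimizes the Fisher-weighted squared distance between client neurons and the global neurons to which they are matched. The reported ablations show that using Fisher weights in the matching cost matters considerably under heterogeneous data. The accompanying theory shows that the alternating updates never increase the objective, but does not compare their output with the best merge.

Two questions follow. First, *can the joint objective be optimized efficiently?* Without Fisher weights, a factor of two is easy to achieve. Second, *if it cannot, how much extra capacity does the server need?* Several methods let the merged layer be wider than a client layer. At $K$ times the width, the server can store the entire ensemble at zero cost. One would like to know how much of that width is needed.

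We resolve the first question up to a factor of $e$, and the second up to a vanishing additive term in the widening factor. Our contributions are:

- We prove that with widening factor $\beta$, every ratio below $1+(\kappa-1)e^{-\beta}$ is NP-hard to achieve, even for diagonal Fisher blocks with two distinct values. At the original width, hardness linear in $\kappa$ already holds for four clients (Section 4.1).

- We propose WideMerge, which achieves ratio $1+(1+o_\beta(1))(\kappa+1)e^{-\beta}$, also for non-diagonal blocks. We further show that FedFiOT, restarted from every client, has ratio at most $1+\kappa$ (Sections 3.3 and 4.2).

- We deduce the width threshold $\ln(\kappa/\varepsilon)+o(1)$. We also show that when $\kappa$ may grow with the input, an efficient algorithm needs almost the width of the ensemble (Section 4.3).

## 2 Related Works

### 2.1 Neuron Alignment and Model Fusion

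OTFusion (Singh and Jaggi, 2020) and barycenter fusion (Akash et al., 2022) align neurons under a Euclidean cost. Fisher merging (Matena and Raffel, 2022) weights parameters but keeps their order fixed. Ainsworth et al. (2023) show that exact weight matching across several layers is NP-hard. Our lower bounds concern approximation and need only one layer.

PFNM (Yurochkin et al., 2019) and FedMA (Wang et al., 2020) embed each client layer injectively in a wider global layer, and we adopt that convention. PLeaS (Nasery et al., 2025) and partial fusion (Morelli and Eckstein, 2026) study the range between averaging and ensembling experimentally. We know of no earlier approximation guarantee or approximation hardness result for the Fisher-weighted objective at any width.

### 2.2 Multidimensional Assignment and Barycenters

With identity weights, same-width merging is a multidimensional assignment problem, or a Wasserstein barycenter problem with $m$ atoms of equal mass. Matching all inputs to one reference gives constant ratios for such problems (Bandelt et al., 1994; von Lindheim, 2023). Proposition 2 is the weighted form of that argument. Barycenters are NP-hard to compute to high precision (Altschuler and Boix-Adserà, 2022), and Cheng et al. (2026) study constant-factor approximation of fair clustering and sparse barycenters. All of these results use one metric shared by all points. In our problem each neuron has its own.

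### 2.3 Bicriteria Clustering and Covering

Opening extra centers is a classical relaxation of clustering (Lin and Vitter, 1992). The closest algorithmic work is that of Makarychev et al. (2016), who obtain ratio $1+O(\beta e^{-\beta})$ for Euclidean $k$-means with $\beta k$ centers. We follow their outline of finite candidates, a linear program, and sampling with a fallback. We must additionally handle neuron-specific metrics and injective matchings, and we need the sharp leading constant.

The factor $e^{-\beta}$ in our lower bound comes from Feige (1998). Transferring covering hardness to centers that may lie anywhere in space is a known difficulty (Cohen-Addad et al., 2022). Our main technical step is a geometric reduction, based on additive secret sharing, that transfers the whole covering gap and multiplies it by $\kappa-1$. Randomizing a witness for an inapproximability proof appears earlier in Feige and Kilian (1998).

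## 3 Proposed Algorithm: WideMerge

We first describe the layer-merging problem and its widened version. We then present a fractional relaxation and two ways to round it.

### 3.1 Layer-Merging Setup

Fix one hidden layer, with its incoming coordinates in a common order. Client $k\in[K]$ uploads neurons $w_{k,j}\in\mathbb R^d$ and symmetric damped Fisher blocks $f_{k,j}$ for $j\in[m]$. All inputs are rational. Damping gives $\lambda I\preceq f_{k,j}\preceq(F_{\max}+\lambda)I$. After rescaling,

$$I\preceq f_{k,j}\preceq\kappa I,\qquad \kappa:=\frac{F_{\max}+\lambda}{\lambda}.$$

This is the parameter $\kappa$ of Nguyen et al. (2026). The cost of representing neuron $(k,j)$ by a vector $z$ is

$$c_{k,j}(z):=(z-w_{k,j})^\top f_{k,j}\,(z-w_{k,j}).$$

### 3.2 Widened Alignment and Aggregation Objective

A *merge of width $M$* consists of global neurons $z_1,\dots,z_M\in\mathbb R^d$ and injections $\pi_k:[m]\to[M]$. Its cost is

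$$\mathcal J:=\sum_{k=1}^K\sum_{j=1}^m c_{k,j}\bigl(z_{\pi_k(j)}\bigr).\tag{1}$$

For $M=m$ this is exactly the FedFiOT layer objective, whose minimum we denote by $\mathcal J^\star$.

For networks with one hidden layer, (1) has a direct meaning at every width. Give each global neuron $1/K$ times the sum of the outgoing weights matched to it. The merged network then computes the average of the client networks, with each $w_{k,j}$ replaced by $z_{\pi_k(j)}$. The objective measures this perturbation of the ensemble.

An *$(\alpha,\beta)$-merger* is a randomized algorithm that runs in expected polynomial time and returns a merge of width at most $\beta m$ with $\mathbb E\mathcal J\le\alpha\mathcal J^\star$. The parameters $\alpha$, $\beta$ and the rational number $\kappa$ are fixed, while $K,m,d$ are part of the input. Let $\alpha^\star(\kappa,\beta)$ be the infimum of the achievable ratios $\alpha$.

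### 3.3 Fractional Merging and Rounding

**Candidates.** Fix a rational $\delta\in(0,1]$, and set $\gamma=\delta/(6\kappa)$ and $T=\lceil9\kappa/\delta^2\rceil$. The candidates $z_i$ are all points reachable from a client neuron by at most $T$ steps of the form $z\leftarrow z-\gamma\nabla c_{k,j}(z)$. There are $(Km)^{O(\kappa/\delta^2)}$ of them.

**Fractional merge.** The server solves

$$\min_{u,y\ge0}\ \sum_{k,j,i}u_{k,j,i}\,c_{k,j}(z_i)\quad\text{s.t.}\quad\sum_iu_{k,j,i}=1\ \ \forall k,j,\qquad\sum_ju_{k,j,i}=y_i\ \ \forall k,i.\tag{2}$$

The constraints imply $\sum_iy_i=m$. The server discards candidates with $y_i=0$. It then *centers* the solution by moving each $z_i$ to the minimizer of $\sum_{k,j}u_{k,j,i}c_{k,j}$. Let $V$ be the resulting value, and choose a reference client $h$ that contributes at most $V/K$. For $a\in[m]$, let $Z_a$ be the random vector that equals $z_i$ with probability $u_{h,a,i}$.

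**Basic rounding.** The global layer consists of the $m$ reference neurons and $\lfloor\beta m\rfloor-m$ independent samples, each equal to $z_i$ with probability $y_i/m$. If $m\le1/\delta$, the server instead tries all $m$-tuples of the original candidates.

**Refined rounding.** Basic rounding spends a full layer on reference neurons, which loses a factor of $e$. For $\beta\ge3$, set $\eta=\beta^{-1/3}$ and $r=\lfloor\beta-\eta\rfloor$. The global layer consists of the following independent draws:

1. $r$ batches, each containing one sample of $Z_a$ for every $a\in[m]$;
2. $M_1=\lfloor(\beta-\eta-r)m\rfloor$ samples from the distribution $y/m$;
3. $M_2=\lfloor\eta m\rfloor$ copies of uniformly random reference neurons.

**Final alignment.** After either rounding, the server computes each optimal injection $\pi_k$ by the Hungarian algorithm.

## 4 Theoretical Analysis

We first give the lower bounds, then analyze WideMerge, and finally combine the two. All proofs are in Appendix A.

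### 4.1 Hardness of Fisher-Weighted Merging

We start from a covering problem in which every set contains one element from each of $K_0$ parts. Sets are indexed by $\mathbb Z_N$, and $g_k(\ell)\in[n]$ is the element of set $\ell$ in part $k$. For an integer $q\ge2$ and a real $B\ge1$, define the convex decreasing function

$$\psi(b):=\Bigl(1-\frac1q\Bigr)\exp\Bigl(-\frac{b}{(1-1/q)^2}\Bigr)-e^{-B}.$$

It converges to $e^{-b}$ as $q,B\to\infty$. The next lemma is a partite version of Feige's theorem.

**Lemma 1 (Partite Covering).** *For all $q,B$ there are integers $K_0$ and $2\le D\le(qB)^{O(1)}$ with the following property. Given maps $g_1,\dots,g_{K_0}:\mathbb Z_N\to[n]$ whose fibers have size at most $D$, it is NP-hard to distinguish:*

- *Yes: there is $X\subseteq\mathbb Z_N$ such that every $g_k$ maps $X$ bijectively onto $[n]$.*
- *No: every $Y\subseteq\mathbb Z_N$ satisfies $\frac1{K_0}\sum_k|g_k(Y)|/n\le1-\psi(|Y|/n)$.*

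**Theorem 1 (Hardness at Every Width).** *There is an absolute constant $C$ such that the following holds for all $\kappa,\beta\ge1$ and*

$$\alpha<1+\max\bigl\{\kappa-1,\ (2\beta)^{-C}\bigr\}\,e^{-\beta}.$$

*Given an instance and a number $J_0>0$, it is NP-hard to distinguish $\mathcal J^\star\le J_0$ from the case in which every merge of width at most $\beta m$ costs more than $\alpha J_0$. This holds with a constant number of clients and diagonal Fisher blocks with entries in $\{1,\kappa\}$.*

The obstacle in the proof is that a global neuron can blend many sets at little cost. To prevent this, we encode a set by $t$ shares whose sum is its index, and store each share in its own block of coordinates. A client neuron fixes all but one share with high Fisher values. Its Fisher values in the remaining block test whether the encoded set contains a given element. Each block is thus tested by a $1/t$ fraction of the clients and held near a valid share by all the others. The number of clients depends on $\kappa,\beta,\alpha$ and is large. Appendix B shows that the required blocks occur as damped empirical Fishers of networks that minimize their training loss.

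Two shares already give a linear lower bound for small federations.

**Proposition 1 (Few Clients).** *There is an absolute constant $c>0$ such that, for every fixed $K\ge4$, the same-width problem is NP-hard to approximate within $c\kappa/K$ whenever this factor exceeds one.*

### 4.2 Approximation Guarantees

The first lemma shows that restricting to candidates loses little. It replaces the sample-mean argument of Inaba et al. (1994) by the standard analysis of stochastic gradient descent.

**Lemma 2 (Candidate Quality).** *For any $j_1,\dots,j_K\in[m]$, some candidate minimizes $\sum_kc_{k,j_k}$ up to a factor of $1+\delta$. Consequently $V\le(1+\delta)\mathcal J^\star$.*

A neuron that the samples miss needs a fallback. For each client, define the matrix

$$P^k_{a,j}:=\sum_i\frac{u_{h,a,i}\,u_{k,j,i}}{y_i},$$

which is doubly stochastic by (2). Define also

$$L_{k,j}:=\sum_iu_{k,j,i}c_{k,j}(z_i),\qquad H_{k,j}:=\sum_aP^k_{a,j}c_{k,j}(w_{h,a}),\qquad R_{k,j}:=\sum_aP^k_{a,j}\,\mathbb Ec_{k,j}(Z_a).$$

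These are the neuron's fractional cost, its cost on a reference neuron, and its cost on a batch sample.

**Lemma 3 (Fallback Costs).** *Every centered feasible solution of (2), with any locations $z_i$, satisfies*

$$\sum_{k,j}L_{k,j}=V,\qquad\sum_{k,j}H_{k,j}\le(1+\kappa)V,\qquad\sum_{k,j}R_{k,j}\le(1+2\kappa)V.$$

**Proposition 2 (Best Reference).** *Some client's unchanged layer, with optimal alignments, costs at most $(1+\kappa)\mathcal J^\star$. Hence running FedFiOT's layer updates from each of the $K$ client layers and keeping the best result has ratio at most $1+\kappa$.*

**Theorem 2 (Guarantee for WideMerge).** *WideMerge returns a merge of width at most $\beta m$. Its running time is $(Km)^{O(\kappa/\delta^2)}$ times a polynomial in the input length. For $\beta\ge1$, basic rounding gives*

$$\mathbb E\mathcal J\le e^{2\delta}\bigl(1+\kappa e^{1-\beta}\bigr)\mathcal J^\star.\tag{3}$$

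*For $\beta\ge3$ and an absolute constant $C'$, refined rounding gives*

$$\mathbb E\mathcal J\le(1+\delta)\Bigl[1+\bigl(1+C'\beta^{-1/3}\bigr)(\kappa+1)e^{-\beta}\Bigr]\mathcal J^\star.\tag{4}$$

The proof of (4) separates two kinds of neurons. If column $j$ of $P^k$ is spread out, a small random sample of reference neurons is enough to serve neuron $j$. If the column has a large entry, sampling in batches misses $j$ with probability much smaller than $e^{-\beta}$.

### 4.3 The Width Threshold

Let $\beta^\star(\kappa,\varepsilon):=\inf\{\beta\ge1:\alpha^\star(\kappa,\beta)\le1+\varepsilon\}$.

**Theorem 3 (Approximation and Width Thresholds).** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For all $\kappa,\beta\ge1$,*

$$(\kappa-1)e^{-\beta}\ \le\ \alpha^\star(\kappa,\beta)-1\ \le\ \min\Bigl\{e\kappa,\ \bigl(1+O(\beta^{-1/3})\bigr)(\kappa+1)\Bigr\}e^{-\beta}.\tag{5}$$

*Uniformly over $\kappa\ge2$ and $\varepsilon\in(0,1]$,*

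$$\beta^\star(\kappa,\varepsilon)=\ln\frac\kappa\varepsilon+O\bigl((\ln\kappa)^{-1/3}\bigr).\tag{6}$$

*For $1\le\kappa<2$, which includes Euclidean matching, $\beta^\star(\kappa,\varepsilon)=\ln(1/\varepsilon)+O(\ln\ln(1/\varepsilon))$ as $\varepsilon\to0$.*

At $\beta=1$, the optimal ratio lies between $1+(\kappa-1)/e$ and $1+\kappa$. No efficient solver can therefore improve on the worst-case guarantee of restarted FedFiOT by more than a factor of $e$. Widening is much more effective, since asymptotically each additional $m$ neurons divide the excess ratio by $e$.

These statements keep $\kappa$ fixed. The last result shows that this restriction is needed.

**Proposition 3 (Unbounded Fisher Range).** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time polynomial in $\kappa$ and the input length always returns width at most $K^{1-\varepsilon}m$ with $\mathbb E\mathcal J\le\kappa^{1-\varepsilon}\mathcal J^\star$.*

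Damping and tempering, which limit the range of the Fisher entries, thus have a computational role. A bounded range allows efficient merging at a width independent of $K$. A polynomial range forces almost the width of the ensemble.

## 5 Conclusion

We determined the approximability of joint Fisher-weighted alignment and aggregation at every width, up to an absolute constant for $\kappa\ge2$. We also located the widening factor needed for near-optimal merging at $\ln(\kappa/\varepsilon)+o(1)$. The results are worst-case statements about the layer objective and do not bound test accuracy. WideMerge establishes the threshold, but its exponent is too large for direct use. The exact constant at $\beta=1$ and the corresponding threshold for the full multilayer objective remain open.

# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1 (Partite Covering)

A Label Cover instance is a biregular bipartite graph with edge set $E$, alphabets $\Sigma_L,\Sigma_R$, and maps $p_e:\Sigma_L\to\Sigma_R$. A labeling satisfies $e$ if $p_e$ sends its left label to its right label. We use the following standard theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

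> For every $s\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $s$ fraction can. The degrees $\Delta_L,\Delta_R$ and the alphabet sizes are constants bounded by $s^{-O(1)}$.

Set $\Lambda=2q^2B$ and $s=q^{-3}\Lambda^{-2}$.

**Construction.** Let $\mathsf L$ be a permutation of $E$ that cycles through the edges at each left vertex. Let $\mathsf R$ do the same at each right vertex. Identify $\mathbb Z_N$, as a set, with $E\times\mathbb Z_q\times\Sigma_L$, and identify $[n]$ with $E\times\mathbb Z_q$.

An index $k$ consists of shifts $(l_i,r_i)\in\mathbb Z_{\Delta_L}\times\mathbb Z_{\Delta_R}$ for each $i\in\mathbb Z_q$, together with a function $\varphi:\Sigma_R\to\mathbb Z_q$. The number $K_0$ of indices is constant. Define

$$g_k(h,i,a):=\bigl(\mathsf R^{r_i}e,\ i+\varphi(p_e(a))\bigr),\qquad e:=\mathsf L^{l_i}h.$$

The image and $i$ determine $h$. Hence every fiber has size at most $D:=q|\Sigma_L|=(qB)^{O(1)}$.

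**Completeness.** Given a satisfying labeling, let $X$ consist of the triples $(h,i,a)$ in which $a$ is the label of the left endpoint of $h$. For such a triple, $p_e(a)$ is the label of the right endpoint of $e$, which is also the right endpoint of $\mathsf R^{r_i}e$. The image therefore determines $p_e(a)$, then $i$, and then $h$. Since $|X|=n$, each $g_k$ is bijective on $X$.

**Soundness.** Fix $Y$ and put $b=|Y|/n$. If $b>B$, then $\psi(b)<0$ and there is nothing to prove. Assume $b\le B$, and write $Y_{h,i}=\{a:(h,i,a)\in Y\}$.

Choose $k$ and an element $(e^*,j)\in E\times\mathbb Z_q$ uniformly. Define

$$e_i=\mathsf R^{-r_i}e^*,\qquad h_i=\mathsf L^{-l_i}e_i,\qquad T_i=p_{e_i}(Y_{h_i,i}),\qquad S=\sum_i|Y_{h_i,i}|.$$

Given the right endpoint of $e^*$, the pairs $(e_i,h_i)$ are independent. The edge $e_i$ is uniform at that vertex, and $h_i$ is uniform at the left endpoint of $e_i$. Each $h_i$ is uniform on $E$, so $\mathbb ES=qb$. Markov's inequality gives $\Pr(S>\Lambda)\le1/(2q)$.

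Fix $i\ne i'$ and consider the following random labeling, using an arbitrary label whenever a list is empty.

- A left vertex chooses a uniform incident edge $h$ and a uniform label in $Y_{h,i}$.
- A right vertex chooses a uniform incident edge $e'$, a uniform edge $h'$ at the left endpoint of $e'$, and a uniform $a'\in Y_{h',i'}$. It takes the label $p_{e'}(a')$.

For a uniform edge $e$, the tuple $(e,h,e',h')$ has the law of $(e_i,h_i,e_{i'},h_{i'})$. Therefore

$$s\ \ge\ \Pr(e\text{ is satisfied})\ \ge\ \Lambda^{-2}\Pr\bigl(T_i\cap T_{i'}\ne\emptyset,\ S\le\Lambda\bigr).$$

Let $\mathcal G$ be the event that the sets $T_i$ are pairwise disjoint. A union bound gives

$$\Pr(\mathcal G)\ge1-\frac1{2q}-\frac{q^2\Lambda^2s}2=1-\frac1q=:\theta.$$

The element $(e^*,j)$ lies outside $g_k(Y)$ exactly when $\varphi(x)\ne j-i$ for all $i$ and all $x\in T_i$. The function $\varphi$ is uniform and independent of the sets $T_i$. On $\mathcal G$, the conditional probability of this event is thus $\theta^{\sum_i|T_i|}\ge\theta^S$. Since $\mathbb E[S\mid\mathcal G]\le qb/\theta$ and $\theta^q\ge e^{-1/\theta}$, Jensen's inequality yields

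$$\Pr\bigl((e^*,j)\notin g_k(Y)\bigr)\ge\theta\cdot\theta^{qb/\theta}\ge\theta e^{-b/\theta^2}\ge\psi(b).\qquad\blacksquare$$

### A.2 Proof of Theorem 1 (Hardness at Every Width)

Take an instance from Lemma 1 and a constant $t\ge2$, to be chosen later. A vector $z\in\mathbb R^{tN}$ has blocks $z^1,\dots,z^t$. Each block has standard basis $(\mathbf e_\ell)_{\ell\in\mathbb Z_N}$.

**Construction.** There are $K=tK_0$ clients, indexed by $(s,k)\in[t]\times[K_0]$. Client $(s,k)$ has one neuron $\nu=(s,k,x,a)$ for every $x\in[n]$ and every $a=(a_{s'})_{s'\ne s}\in\mathbb Z_N^{t-1}$. Thus $m=nN^{t-1}$, and the instance has polynomial size. Write $\Sigma a$ for the sum of the entries of $a$ in $\mathbb Z_N$, and set

$$A_\nu:=\{\ell\in\mathbb Z_N:g_k(\ell+\Sigma a)=x\}.$$

This set has at most $D$ elements. The weights and diagonal Fisher entries of $\nu$ are:

| Block | Weight | Fisher entries |
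|---|---|---|
| $s'\ne s$ | $\mathbf e_{a_{s'}}$ | $\kappa$ everywhere |
| $s$ | $D^{-1}\mathbf 1_{A_\nu}$ | $1$ on $A_\nu$, and $\kappa$ elsewhere |

Its cost is therefore

$$c_\nu(z)=Q_\nu(z^s)+\kappa\,d_{s,a}(z),\qquad d_{s,a}(z):=\sum_{s'\ne s}\|z^{s'}-\mathbf e_{a_{s'}}\|^2,$$

where $Q_\nu$ is the cost of block $s$. Put

$$b_\nu:=1-\frac2D+\frac{|A_\nu|}{D^2}\in[0,1],\qquad G:=\kappa-1+\frac2D\in(0,\kappa].$$

Direct computation gives

$$Q_\nu(\mathbf e_\ell)=b_\nu+G\,\mathbf 1\{\ell\notin A_\nu\}\le2\kappa.\tag{7}$$

The average of $b_\nu$ over all neurons is $\bar b=1-2/D+N/(nD^2)\in(0,1]$. Set $J_0=Km\bar b$.

**Completeness.** Use the global neurons $(\mathbf e_{a_1},\dots,\mathbf e_{a_t})$ with $a_1+\dots+a_t\in X$. There are $m$ of them. Client $(s,k)$ matches such a vector to its neuron with $x=g_k(a_1+\dots+a_t)$ and $a=(a_{s'})_{s'\ne s}$. This is a bijection because $g_k$ is bijective on $X$. By (7), each neuron pays $b_\nu$, so $\mathcal J^\star\le J_0$.

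**Soundness.** In the No case, consider any merge with global neurons $z_1,\dots,z_M$, where $M\le\beta m$. If $\nu$ is matched to $z_i$, define its *saving* by

$$S_\nu:=\bigl(b_\nu+G-c_\nu(z_i)\bigr)_+\le2\kappa.$$

Its cost is at least $b_\nu+G-S_\nu$, so it suffices to bound the average saving. Fix $\xi\in(0,1/2)$. Call a block *sharp* if it is within distance $\xi$ of a basis vector. That basis vector is then unique.

*Step 1: blocks that are not sharp.* Suppose $z_i$ gives a positive saving to some neuron $(s,k,x,a)$. Then $d_{s,a}(z_i)<2$, so at most $1+2/\xi^2$ blocks of $z_i$ are not sharp. By injectivity, $z_i$ serves at most $K_0$ neurons with any given first index. Hence at most $MK_0(1+2/\xi^2)$ neurons have positive saving while block $s$ of their global neuron is not sharp. There are $tK_0m$ neurons in total, so these contribute at most

$$\frac{2\kappa\beta(1+2/\xi^2)}t\tag{8}$$

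to the average saving.

*Step 2: sharp blocks.* Suppose $\nu=(s,k,x,a)$ is matched to $z_i$ and $\|z_i^s-\mathbf e_\ell\|\le\xi$. Expanding the square and applying Cauchy–Schwarz gives

$$Q_\nu(z_i^s)\ge Q_\nu(\mathbf e_\ell)-2\sqrt{2\kappa}\cdot\sqrt\kappa\,\xi\ge Q_\nu(\mathbf e_\ell)-3\kappa\xi.$$

Put $\omega_{i,s}(a):=(1-d_{s,a}(z_i))_+$. By (7) and $G\le\kappa$,

$$S_\nu\le G\,\mathbf 1\{\ell\in A_\nu\}\,\omega_{i,s}(a)+3\kappa\xi.\tag{9}$$

*Step 3: blending shares does not help.* We claim that for all $i$ and $s$,

$$\sum_a\omega_{i,s}(a)\le1.\tag{10}$$

This is Blichfeldt's packing inequality. The points $(\mathbf e_{a_{s'}})_{s'\ne s}$ have pairwise squared distances at least $2$. For any $p\ge1$ of them, say $v_1,\dots,v_p$, and any point $v$,

$$\sum_j\|v-v_j\|^2\ge\frac1p\sum_{j<j'}\|v_j-v_{j'}\|^2\ge p-1.$$

Applying this to the points with $\omega_{i,s}(a)>0$ proves (10).

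*Step 4: decoding covers.* Fix $s$. Whenever $z_i^s$ is sharp, let $\mathbf e_{\ell_i}$ be its basis vector. For $a\in\mathbb Z_N^{t-1}$ and $\theta\in(0,1)$, define

$$Y_{a,\theta}:=\{\ell_i+\Sigma a:\ z_i^s\text{ is sharp and }\omega_{i,s}(a)>\theta\}.$$

For uniform $a$ and $\theta$, (10) gives $\mathbb E|Y_{a,\theta}|\le M/N^{t-1}\le\beta n$. For a neuron as in Step 2, the definition of $A_\nu$ implies

$$\mathbf 1\{\ell_i\in A_\nu\}\,\omega_{i,s}(a)\le\int_0^1\mathbf 1\{x\in g_k(Y_{a,\theta})\}\,d\theta.$$

Average the right side over all $k,x,a$. By the No case of Lemma 1, and since $\psi$ is convex and decreasing, the result is at most

$$1-\mathbb E\,\psi(|Y_{a,\theta}|/n)\le1-\psi(\beta).$$

Combining this with (8) and (9), we obtain

$$\frac{\mathcal J}{Km}\ge\bar b+G\psi(\beta)-3\kappa\xi-\frac{2\kappa\beta(1+2/\xi^2)}t.$$

Choose $\xi$ small and then $t$ large. Since $\bar b\le1$, this proves hardness for every $\alpha<1+G\psi(\beta)$ whenever $\psi(\beta)>0$.

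**Parameters.** We have $G\ge\kappa-1$, and $\psi(\beta)\to e^{-\beta}$ as $q,B\to\infty$. This gives the first term in the maximum.

For the second term, take $q=\lceil4\beta\rceil$ and $B=\beta+3$. Then $\beta(1-1/q)^{-2}\le\beta(1+4/q)\le\beta+1$, so

$$\psi(\beta)\ge\Bigl(\frac3{4e}-e^{-3}\Bigr)e^{-\beta}\ge\frac{e^{-\beta}}5.$$

Moreover $G\ge2/D\ge(2\beta)^{-O(1)}$. $\blacksquare$

### A.3 Proof of Proposition 1 (Few Clients)

Petrank (1994) shows that the following is NP-hard for some $c_0>0$. Given triples on three parts of size $n$, distinguish the existence of a perfect matching from the case in which every matching has size at most $(1-c_0)n$. Describe the triples by maps $g_1,g_2,g_3:\mathbb Z_N\to[n]$.

Use two blocks of dimension $N$, and let $m=nN$.

- Client $k\le3$ has a neuron $(x,b)$ for each $x\in[n]$ and $b\in\mathbb Z_N$, with weight $(0,\mathbf e_b)$. Its Fisher is $1$ on the first-block coordinates $a$ with $g_k(a+b)=x$, and $\kappa$ elsewhere.
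- Every other client has $n$ copies of $(\mathbf e_a,0)$ for each $a\in\mathbb Z_N$. Their Fisher is $\kappa$ on the first block and $1$ on the second.

If $X$ is a perfect matching, the global neurons $(\mathbf e_a,\mathbf e_b)$ with $a+b\in X$ serve every neuron at cost $1$. Thus $\mathcal J^\star\le Km$.

Conversely, consider a merge of width $m$. If two matched neurons have weights $0$ and $1$ in a coordinate where both have Fisher $\kappa$, they pay at least $\kappa/2$ together. So in a group of cost below $\kappa/2$, the neurons $(x_k,b_k)$ of the first three clients share one value $b$. They also satisfy $g_k(a+b)=x_k$, where $a$ comes from the fourth client. For each $b$, these groups give disjoint triples. In the No case, at least $c_0m$ groups therefore cost at least $\kappa/2$ each. The gap is $c_0\kappa/(2K)$, so any $c<c_0/2$ works. $\blacksquare$

### A.4 Proof of Lemma 2 (Candidate Quality)

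Write $c_k=c_{k,j_k}$ and $g=K^{-1}\sum_kc_k$, and let $z^*$ minimize $g$. Start at $x_0=w_{k,j_k}$ for a uniform $k$. Since every Fisher block dominates $I$, we have $\mathbb E\|x_0-z^*\|^2\le g(z^*)$.

Set $x_{s+1}=x_s-\gamma\nabla c_{k_s}(x_s)$, with independent uniform indices $k_s$. Convexity and the bound $\|\nabla c_k\|^2\le4\kappa c_k$ give

$$\mathbb E\|x_{s+1}-z^*\|^2\le\mathbb E\|x_s-z^*\|^2-2\gamma(1-2\gamma\kappa)\,\mathbb Eg(x_s)+2\gamma g(z^*).$$

Summing over $s<T$,

$$\frac1T\sum_{s<T}\mathbb Eg(x_s)\le\frac{1+1/(2\gamma T)}{1-2\gamma\kappa}\,g(z^*)\le\frac{1+\delta/3}{1-\delta/3}\,g(z^*)\le(1+\delta)g(z^*).$$

Every $x_s$ is a candidate, which proves the first claim. Replacing each global neuron of an optimal merge by such a candidate gives a feasible solution of (2) with value at most $(1+\delta)\mathcal J^\star$. Centering cannot increase the value. $\blacksquare$

### A.5 Proofs of Lemma 3 (Fallback Costs) and Proposition 2 (Best Reference)

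The first identity is the definition of $V$. Let $g_i=\sum_{k,j}(u_{k,j,i}/y_i)c_{k,j}$. Its coefficients sum to $K$, and centering makes $z_i$ its minimizer. Hence

$$g_i(x)\le g_i(z_i)+K\kappa\|x-z_i\|^2.$$

For arbitrary points $x_1,\dots,x_m$, it follows that

$$\sum_{k,j,a}P^k_{a,j}c_{k,j}(x_a)=\sum_{a,i}u_{h,a,i}\,g_i(x_a)\le V+K\kappa\sum_a\mathbb E\|x_a-Z_a\|^2.\tag{11}$$

The choice of $h$ and the bound $f_{h,a}\succeq I$ give $\sum_a\mathbb E\|w_{h,a}-Z_a\|^2\le V/K$. Taking $x_a=w_{h,a}$ in (11) proves the bound on $H$.

Next let $x_a$ be an independent copy $Z_a'$ of $Z_a$ and take expectations. Since

$$\mathbb E\|Z_a'-Z_a\|^2=2\,\mathbb E\|Z_a-\mathbb EZ_a\|^2\le2\,\mathbb E\|Z_a-w_{h,a}\|^2,$$

the bound on $R$ follows.

For Proposition 2, apply the lemma to an optimal merge, which is centered and has $V=\mathcal J^\star$. Each $P^k$ is then a permutation matrix, so $\sum_{k,j}H_{k,j}$ is the cost of a merge onto client $h$'s layer. Started at that layer, FedFiOT's first alignment does at least as well. Its later steps are exact partial minimizations and cannot increase the cost. $\blacksquare$

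### A.6 Proof of Theorem 2 (Guarantee for WideMerge)

We use a form of fair contention resolution (Feige and Vondrák, 2010).

**Lemma 4 (Cheapest Offer).** *Suppose finitely many independent trials each produce at most one offer with a nonnegative price. Suppose the expected number of offers with price at most $x$ is $\mu F(x)$, where $\mu>0$ and $F$ is a distribution function. Conditional on receiving an offer, the expected lowest price is at most the mean of $F$.*

*Proof.* For $p\in[0,1]^n\setminus\{0\}$, put $\Phi(p)=(1-\prod_i(1-p_i))/\sum_ip_i$. Its derivative in $p_1$ has the sign of

$$\Bigl(1+\sum_{i>1}p_i\Bigr)\prod_{i>1}(1-p_i)-1\le0.$$

By symmetry, $\Phi$ is nonincreasing in each coordinate. Let $p_i$ be the probability that trial $i$ makes an offer, and let $p_i(x)\le p_i$ be the probability of an offer with price at most $x$. When $F(x)>0$, the conditional probability that the lowest price is at most $x$ equals $F(x)\Phi(p(x))/\Phi(p)\ge F(x)$. Integrating the tails proves the claim. $\square$

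The width and time bounds follow from the construction. The algorithm computes optimal injections, so it suffices to exhibit a random injection for each client. Fix $k$ and omit it from the notation.

For the analysis, let every sampled global neuron $z_i$ make an *offer* to exactly one client neuron, independently choosing $j$ with probability $u_{k,j,i}/y_i$. The price is $c_j(z_i)$. The constraints in (2) give two facts.

- A sample from $y/m$ equals $z_i$ and makes its offer to $j$ with probability $u_{k,j,i}/m$.
- A sample of $Z_a$ makes its offer to $j$ with probability $P_{a,j}$. In one whole batch, the expected number of offers from $z_i$ to $j$ is $u_{k,j,i}$.

By the Birkhoff–von Neumann theorem, we may also draw an independent permutation $\sigma$ of $[m]$ with $\Pr(\sigma(j)=a)=P_{a,j}$.

**Basic rounding.** If $m\le1/\delta$, enumeration gives ratio $1+\delta$ by Lemma 2. Otherwise, neuron $j$ takes its first offer, or the reference neuron $\sigma(j)$ if it has none. This assignment is injective. The probability of having no offer is the same for all neurons:

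$$p_0=(1-1/m)^{\lfloor\beta m\rfloor-m}\le e^{1-\beta+\delta}.$$

The expected cost of $j$ is $(1-p_0)L_j+p_0H_j$. Summing over neurons and clients, Lemma 3 gives $\mathbb E\mathcal J\le(1+\kappa p_0)V$. Lemma 2 now gives (3).

**Refined rounding.** Put $\tau=\beta^{-2/5}$. We use the following terms.

- Neuron $j$ is *light* if $\max_aP_{a,j}\le\tau$, and *heavy* otherwise. If a light neuron exists, then $m\tau\ge1$.
- Samples in the first $r-1$ batches are *early*. Those in the last batch and the $M_1$ samples from $y/m$ are *late*.
- $U$ is the set of neurons with no early offer.
- The *reserve* of $j$ is the last-batch sample of $Z_{\sigma(j)}$.

The $M_2$ reference copies make no offers. Each light neuron $j$ independently *marks* each copy of $w_{h,a}$ with probability $P_{a,j}/\tau$. Assign the neurons as follows, breaking ties by index.

1. A neuron outside $U$ takes its cheapest early offer.
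2. A neuron in $U$ with a late offer takes its cheapest one, unless that sample is the reserve of another neuron in $U$.
3. A light neuron with no offer takes the first copy it marked, provided that this copy exists and no other neuron in $U$ marked it.
4. Every remaining neuron takes its reserve.

Each sample makes one offer, reserves are distinct, and only neurons in $U$ use rule 4. The exceptions in rules 2 and 3 exclude the remaining collisions, so the assignment is injective.

*Rules 1 and 2.* Apply Lemma 4 separately to early and late offers. In both cases $F$ is the law of $c_j(z_i)$ under $u_{k,j,\cdot}$, whose mean is $L_j$. Late offers are independent of $U$. These rules therefore contribute at most

$$\Pr(j\notin U)L_j+\Pr(j\in U)L_j=L_j.\tag{12}$$

*Rule 3.* A light neuron has no offer with probability at most $e^{-r-M_1/m}\le e^{-\beta+\eta+\tau}$. This event is independent of the copies and marks. A given copy is of $w_{h,a}$ and is marked by $j$ with probability $P_{a,j}/(m\tau)$. So the first marked copy, if there is one, has law $P_{\cdot,j}$. This rule contributes at most

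$$e^{-\beta+\eta+\tau}H_j.\tag{13}$$

*Rule 4.* Condition on $\sigma$ and on all late samples and their offers. This fixes the cost of the reserve and leaves the law of $U$, the copies and the marks unchanged. Put $p=e^{-(r-1)}\le e^{3-\beta}$. For $j'\ne j$,

$$\Pr(j\in U)=\prod_a(1-P_{a,j})^{r-1}\le p,\qquad\Pr(j,j'\in U)=\prod_a(1-P_{a,j}-P_{a,j'})^{r-1}\le p^2.$$

If $j$ is heavy, the inequality $1-x\le e^{-x-x^2/2}$ improves the first bound to $p\,e^{-(r-1)\tau^2/2}$.

If $j$ is light and uses rule 4, then $j\in U$ and one of three events occurs. We bound the probability of each jointly with $j\in U$.

- Its cheapest late offer is the reserve of another neuron $j'\in U$. The conditioning determines $j'$, so the probability is at most $p^2$.
- It marked no copy. The probability is at most $p(1-1/(m\tau))^{M_2}\le p\,e^{1-\eta/\tau}$.
- Another neuron in $U$ marked its first marked copy. Given that this is a copy of $w_{h,a}$, the probability is at most $\sum_{j'\ne j}p^2P_{a,j'}/\tau\le p^2/\tau$.

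For both heavy and light neurons, the conditional probability of rule 4 is thus at most

$$p\Bigl(e^{-(r-1)\tau^2/2}+p+e^{1-\eta/\tau}+p/\tau\Bigr)=O(e^{-\beta}/\beta),$$

because $(r-1)\tau^2=\Omega(\beta^{1/5})$ and $\eta/\tau=\beta^{1/15}$. The reserve has expected cost $R_j$. Removing the conditioning, rule 4 contributes at most

$$O(e^{-\beta}/\beta)\,R_j.\tag{14}$$

Sum (12)–(14) over neurons and clients. Lemma 3 yields

$$\mathbb E\mathcal J\le\Bigl[1+e^{\eta+\tau}(1+\kappa)e^{-\beta}+O(\beta^{-1})(1+2\kappa)e^{-\beta}\Bigr]V.$$

Since $e^{\eta+\tau}=1+O(\beta^{-1/3})$, Lemma 2 gives (4). $\blacksquare$

### A.7 Proof of Theorem 3 (Approximation and Width Thresholds)

Suppose there is an $(\alpha_0,\beta)$-merger with $\alpha_0<\alpha$, where $\alpha$ is as in Theorem 1. On a Yes instance, Markov's inequality shows that its cost is at most $\alpha J_0$ with probability at least $1-\alpha_0/\alpha$. On a No instance this never happens. Truncating the running time and repeating gives $\mathrm{NP}=\mathrm{RP}$. This proves the lower bound in (5).

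The upper bound follows from Theorem 2 as $\delta\to0$. For $\beta<3$, its second term follows from the first once we take $C'\ge3$.

Let $\kappa\ge2$. The lower bound gives $\beta^\star\ge\ln((\kappa-1)/\varepsilon)$. Put $b=\ln((\kappa+1)/\varepsilon)$. At $\beta=b+C'b^{-1/3}$, the upper bound in (5) is at most $\varepsilon$. These two estimates prove (6).

For $1\le\kappa<2$, (3) gives $\beta^\star\le\ln(2/\varepsilon)+1$. By Theorem 1, every $\beta$ with $\alpha^\star(\kappa,\beta)\le1+\varepsilon$ satisfies $\beta+C\ln(2\beta)\ge\ln(1/\varepsilon)$. The last claim follows. $\blacksquare$

### A.8 Proof of Proposition 3 (Unbounded Fisher Range)

We reduce from graph coloring, as is standard for clustering incomplete data (Gao et al., 2010). It is NP-hard to approximate the chromatic number $\chi$ of a $K$-vertex graph within $K^{1-\varepsilon}$ (Zuckerman, 2007).

Set $\kappa=\lceil(4K^2)^{1/\varepsilon}\rceil$, and build one instance in $\mathbb R^K$ for each $m\in[K]$. Each vertex $v$ is a client. Its first neuron is $\mathbf e_v$, with Fisher $\kappa$ on $v$ and its neighbors, and $1$ elsewhere. Its other $m-1$ neurons are zero, with identity Fisher.

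For $m=\chi$, use the indicator vectors of the color classes as global neurons, and match each first neuron to its own class. Every client pays $K-1$, so $\mathcal J^\star\le K^2$. The assumed algorithm therefore has expected cost at most $\kappa/4$, and cost below $\kappa/2$ with probability at least $1/2$.

If the first neurons of adjacent vertices $v,v'$ share a global neuron, coordinate $v$ alone costs at least $\kappa/2$. A merge of cost below $\kappa/2$ thus gives a proper coloring with at most $K^{1-\varepsilon}\chi$ colors. Trying every $m$ and keeping the best proper coloring implies $\mathrm{NP}=\mathrm{RP}$. $\blacksquare$

## B Realizing the Fisher Blocks

The hard instances do not depend on Fisher patterns that networks cannot produce. Fix one client with neurons $w_j\in\mathbb R^d$ and desired undamped diagonal entries $F_{j,c}\ge0$. Consider the network with $d$ outputs

$$\mathcal N(x)=\sum_ja_j\tanh(w_j^\top x),\qquad a_{j,c}=\frac{\sqrt{dF_{j,c}}}{\tanh'(w_{j,c})}.$$

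Use a unit-variance Gaussian likelihood and the $2d$ examples $(\mathbf e_c,\ \mathcal N(\mathbf e_c)\pm\mathbf e_c)$ for $c\in[d]$. The network predicts the mean label at every input, so it globally minimizes the training loss.

The derivative of the log-likelihood in $w_{j,c}$ is $\pm a_{j,c}\tanh'(w_{j,c})$ on the two examples with input $\mathbf e_c$, and zero on all others. The corresponding empirical Fisher entry is therefore exactly $F_{j,c}$. Taking $F_{j,c}\in\{0,\kappa-1\}$ and $\lambda=1$ gives the blocks used in our lower bounds.
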